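# Adversarial risk after Gaussian augmentation: sharp exponents via smoothing and secret sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding Gaussian noise to data is a common way to encourage robustness. We ask how far an adversary can push the optimal classification risk above the Bayes risk once both classes have been smoothed in this way. Suppose that the noise has unit variance per coordinate and that the dataset has at most $N$ points in $\mathbb R^d$. Put $k=\min\{d,\log N\}$. For Euclidean budgets $\epsilon$ that are at least inverse polynomial in $k$, we show that the largest possible increase is
$$\min\{\epsilon\sqrt k,\ (\epsilon k^{1/4})^{2/3},\ 1\},$$
up to powers of $\log k$. In particular, a budget $o(k^{-1/4})$ is always harmless, while a budget $k^{-1/4}\log^4k$ can raise the optimal risk from nearly $0$ to nearly $1/2$. The extremal datasets combine random codes with a secret sharing scheme. We obtain corresponding results for $\ell_\infty$ adversaries.

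## 1 Introduction

The optimal adversarial risk is the smallest error that any classifier can achieve when its input may be moved by a distance $\epsilon$. For two classes, Bhagoji et al. [3] and Pydi and Jog [17] expressed it as an optimal transport cost. On image datasets the resulting risk is zero for a wide range of budgets, because the data points lie far apart. Pydi and Jog therefore also considered *augmented* datasets, in which each point is replaced by a Gaussian of covariance $\sigma^2\mathrm{Id}$. They bounded the risk from below by matching the points of the two classes and coupling the matched Gaussians.

The risk of an augmented dataset has two sources: the noise makes the classes overlap, and the adversary adds to the overlap. This suggests two questions.

**Question 1.** How much of the optimal adversarial risk of an augmented dataset can be due to the adversary?

**Question 2.** If an augmented dataset can be classified almost perfectly, how small a budget can reduce every classifier to guessing?

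With one point per class, the adversary adds at most $\epsilon/(\sigma\sqrt{2\pi})$ in any dimension [3, 17]. One might hope that a budget much smaller than $\sigma$ is always harmless. This turns out to be false. The critical budget is about $\sigma k^{-1/4}$, where $k$ is the smaller of the dimension and the logarithm of the number of points. Over a wide range of smaller budgets, the worst case grows like $\epsilon^{2/3}$.

The closest earlier results are those of Jog [9] and of Polyanskiy and Wu [16]. The first has constants exponential in $d$, and the second applies at distances below $\sigma d^{-1/2}$. We compare them with our bounds in Section 3. We know of no earlier work on the extremal problems in Questions 1 and 2.

### Our contributions

1. We prove two upper bounds on the gap between the optimal adversarial risk and the Bayes risk. They hold for every augmented dataset and do not depend on its diameter or separation.
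2. We answer Question 2 up to logarithmic factors, by constructing datasets whose optimal risk jumps from $o(1)$ to $1/2-o(1)$ by budget $\sigma k^{-1/4}\log^4k$.
3. We answer Question 1 up to logarithmic factors, for all budgets $\epsilon/\sigma$ that are at least inverse polynomial in $k$.
4. We transfer these results to $\ell_\infty$ adversaries, for which the critical budget is about $\sigma d^{-1/2}k^{-1/4}$.

**Structure:** Section 2 describes the model and related work. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats the $\ell_\infty$ norm, and Section 6 lists what remains open. The appendices contain the proofs of four lemmas.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $B_t$ for the closed centred ball of radius $t$. The standard Gaussian density is $\varphi$, and the one-dimensional Gaussian tail function is $Q$. For a signed measure $f$, we write $|f|$ for its variation, $f_+$ for its positive part, and $\|f\|$ for the mass of $|f|$. Thus $D_{TV}(p,p')=\frac12\|p-p'\|$. Measures are identified with their densities. Logarithms are natural, and $c,C$ denote positive constants that may change from line to line.

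## 2 Adversarial risk for augmented data

### 2.1 The model

Let $\mu_0,\mu_1$ be probability measures with bounded support in $\mathbb R^d$, and let $\mu=(\mu_0+\mu_1)/2$. Suppose that the support of $\mu$ has at most $N$ points, where $3\le N\le\infty$. Put
$$k=\min\{d,\log N\}\ge1.$$
A label $b\in\{0,1\}$ is drawn uniformly and a centre $X$ is drawn from $\mu_b$. The classifier observes $Y=X+\sigma Z$, where $Z$ is an independent standard Gaussian vector. Let $p_b$ be the law of $Y$ given $b$. **From now on $\sigma=1$.** For general $\sigma$, replace $\epsilon$ by $\epsilon/\sigma$ in every bound.

A classifier declares label $1$ on a closed set $A$. Its adversarial risk is $\frac12[p_0(A+B_\epsilon)+p_1(A^c+B_\epsilon)]$, and $R^*_\epsilon$ is the infimum of this risk over $A$. We use the following formula from [17] (see also [3]), which holds for any norm on $\mathbb R^d$:
$$R^*_\epsilon=\tfrac12\,[1-D_\epsilon(p_0,p_1)],\qquad D_\epsilon(p_0,p_1)=\inf\mathbb P(|Y-Y'|>2\epsilon).\tag{1}$$
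The infimum is over couplings $(Y,Y')$ of the two laws. In particular, $D_0=D_{TV}$ and $R_0^*$ is the Bayes risk.

Suppose that each $p_b'$ is obtained from $p_b$ by moving mass a distance at most $\epsilon$. Gluing these two moves to a maximal coupling of $p_0'$ and $p_1'$ gives
$$D_\epsilon(p_0,p_1)\le D_{TV}(p_0',p_1').\tag{2}$$

Question 1 asks for the value of
$$\Delta(\epsilon;d,N)=\sup_{\mu_0,\mu_1}\,(R_\epsilon^*-R_0^*).$$
We shall compare it with
$$G(\epsilon,k)=\min\{\epsilon\sqrt k,\ (\epsilon k^{1/4})^{2/3},\ 1\}.$$
The three terms are active for $\epsilon\le k^{-1}$, for $k^{-1}\le\epsilon\le k^{-1/4}$, and for $\epsilon\ge k^{-1/4}$, respectively.

### 2.2 Related work

**Small budgets:** For a fixed regular distribution, the effect of a vanishing budget is governed by a weighted perimeter of the Bayes classifier [4]. Recent quantitative results assume nondegenerate densities and a regular Bayes boundary [12], or smoothness and margin conditions [20]. Our bounds are uniform over all augmented datasets.

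**Gaussian smoothing:** Averaging a classifier over Gaussian noise makes it Lipschitz [5, 18]. This bounds adversarial risk in terms of the standard risk at a *higher* noise level. Our first upper bound starts from this idea and controls the price of the extra noise. Jung and Gao [10] give sharp comparisons between the total variation and Hellinger distances of Gaussian mixtures. Our results compare total variation with a transport cost.

**Gaussian surface area:** The largest Gaussian surface area of a convex set has order $d^{1/4}$ [1, 14]. The same exponent appears here, although our decision regions need not be convex and we do not use that result. Our second upper bound adapts Kane's method [11] of counting sign changes along a random circle.

**Codes and Boolean functions:** Our datasets use random coding without a power constraint [15], soft covering [8], and secret sharing [2, 19]. They also use the iterated majorities of increasing arity that Mossel and O'Donnell [13] studied as noise-sensitive monotone functions. Codes and cryptographic tools have been used to make robust classification computationally hard [6]. In our examples the obstruction applies to all classifiers, efficient or not.

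## 3 Upper bounds via smoothing

**Theorem 1.** *Every augmented dataset satisfies the following, where $C$ is an absolute constant.*

*(a) For all $\epsilon>0$,* $\quad R^*_\epsilon-R^*_0\le\frac34(\epsilon k^{1/4})^{2/3}$.

*(b) For $0<\epsilon\le1$,* $\quad R^*_\epsilon-R^*_0\le C\epsilon\sqrt k\,\log(e/\epsilon)$.

### 3.1 Proof of Theorem 1

*Proof of part (a).* Let $p_b^\tau=p_b*\mathcal N(0,\tau^2\mathrm{Id})$. The next lemma bounds the price of the added noise. When $k=d$, it follows directly from Pinsker's inequality. When $k=\log N$, the laws $p_b^\tau$ and $p_b$ may be almost singular, and the proof has to remove the noise.

**Lemma 1** (Proof in Appendix A.1). *For every $\tau>0$,*
$$D_{TV}(p_0^\tau,p_1^\tau)\ge D_{TV}(p_0,p_1)-\tau^2\sqrt{k/2}.$$

Let $A=\{p_1^\tau\ge p_0^\tau\}$ and $\phi(y)=\mathbb P(y+\tau Z\in A)$. For every unit vector $v$,
$$|\partial_v\phi(y)|=\tau^{-1}\big|\mathbb E[\mathbf 1_A(y+\tau Z)\langle Z,v\rangle]\big|\le\frac1{\tau\sqrt{2\pi}}.$$
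Since $0\le\phi\le1$, it follows that
$$\phi(y)-\phi(y')\le\mathbf 1\{|y-y'|>2\epsilon\}+\frac{2\epsilon}{\tau\sqrt{2\pi}}.$$
Integrating against couplings gives
$$D_{TV}(p_0^\tau,p_1^\tau)=\int\phi\,d(p_1-p_0)\le D_\epsilon(p_0,p_1)+\frac{2\epsilon}{\tau\sqrt{2\pi}}.\tag{3}$$
By (1) and Lemma 1,
$$R_\epsilon^*-R_0^*\le\tau^2\sqrt{k/8}+\frac{\epsilon}{\tau\sqrt{2\pi}}.$$
For $\tau^3=\epsilon/\sqrt{\pi k}$, the right side equals $3\pi^{-1/3}8^{-1/2}(\epsilon k^{1/4})^{2/3}$. The constant is less than $3/4$. ∎

*Proof of part (b).* Let $Z'$ be a further independent standard Gaussian vector, and put $Y_\omega=X+Z\cos\omega+Z'\sin\omega$.

**Lemma 2** (Proof in Appendix A.2). *For $0<\epsilon\le1$ there is a closed set $A$ such that*
$$p_1(A)-p_0(A)\ge D_{TV}(p_0,p_1)-2\epsilon,\qquad \mathbb P\big(\mathbf 1_A(Y_0)\ne\mathbf 1_A(Y_\epsilon)\big)\le C\epsilon\sqrt k\log(e/\epsilon).$$

Put $w=\sqrt{2k}+\sqrt{2\log(1/\epsilon)}$. We may assume that $\epsilon(w+1)\le1$, since otherwise (b) is trivial. For a centre $x$ and an observation $y$, write $y^*=x+(y-x)\cos\epsilon$. Call $(x,y)$ *good* if

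- $\langle y-x,x'-x\rangle\le w|x'-x|$ for all $x'$ in the support of $\mu$, and
- $\mathbb P\big(\mathbf 1_A(y^*+Z'\sin\epsilon)\ne\mathbf 1_A(y)\big)<Q(2)$.

The pair $(X,Y)$ violates the first condition with probability at most $\epsilon$. For $k=d$ this follows from $\mathbb P(|Z|>\sqrt d+t)\le e^{-t^2/2}$, and for $k=\log N$ it follows from a union bound. Markov's inequality and Lemma 2 handle the second condition. Hence $(X,Y)$ fails to be good with probability $\delta\le C\epsilon\sqrt k\log(e/\epsilon)$.

Suppose that $(x,y)$ and $(x',y')$ are good and that $|y-y'|\le2\epsilon$. Then
$$|x'-x|^2=\langle y-x,x'-x\rangle+\langle y'-y,x'-x\rangle+\langle y'-x',x-x'\rangle\le(2w+2\epsilon)|x'-x|.$$
Consequently,
$$|y^*-y'^*|\le2\epsilon+\epsilon^2(w+\epsilon)\le3\epsilon\le4\sin\epsilon.$$
The laws of $y^*+Z'\sin\epsilon$ and $y'^*+Z'\sin\epsilon$ are therefore within $1-2Q(2)$ in total variation. The second condition now forces $\mathbf 1_A(y)=\mathbf 1_A(y')$.

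Take any coupling $(Y,Y')$ of $p_1$ and $p_0$, and attach to each observation a centre drawn from its conditional law. We have shown that
$$p_1(A)-p_0(A)\le\mathbb P(|Y-Y'|>2\epsilon)+2\delta.$$
Thus $D_{TV}-D_\epsilon\le2\epsilon+2\delta$, and (1) finishes the proof. ∎

**Comparison with Jog [9] and with Polyanskiy and Wu [16]:** Jog bounds the Gaussian surface area of an $r$-parallel set by $e^{O(d)}\max\{1,1/r\}$ and applies this to estimating the robust risk of smoothed data. The constant is exponential in $d$ and degenerates at budget zero. For centres with second moment $O(d)$, Polyanskiy and Wu bound the relative entropy between $p_0$ and $p_1$ by $O(\sqrt d)\,W_2(p_0,p_1)$. This forces small total variation when the Wasserstein distance $W_2$ is $o(d^{-1/2})$. Bounding the integral in (3) by $W_1/(\tau\sqrt{2\pi})$ gives
$$D_{TV}(p_0,p_1)\le\big(k^{1/4}W_1(p_0,p_1)\big)^{2/3}.$$
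So $W_1=o(k^{-1/4})$ is enough, with no dependence on moments.

## 4 Lower bounds via secret sharing and couplings

In both theorems below, $\mu_0$ and $\mu_1$ are uniform on two finite subsets of $\mathbb R^d$ of equal size, with at most $N$ points in total.

**Theorem 2.** *Let $\epsilon=k^{-1/4}\log^4k$. As $k\to\infty$, there are augmented datasets with*
$$R_0^*=o(1)\qquad\text{and}\qquad R_\epsilon^*=\tfrac12-o(1).$$

**Theorem 3.** *For every $\alpha\ge1$ there are $c,k_0>0$ with the following property. If $k\ge k_0$ and $\epsilon\ge k^{-\alpha}$, then some augmented dataset satisfies*
$$R_\epsilon^*-R_0^*\ge c\,G(\epsilon,k)/\log^8k.$$

Theorems 1(a) and 2 answer Question 2. Theorems 1 and 3, together with the trivial bound $\Delta\le1/2$, answer Question 1.

**Corollary 1.** *For $k\ge k_0$ and $\epsilon\ge k^{-\alpha}$, with constants depending only on $\alpha$,*
$$\frac{c\,G(\epsilon,k)}{\log^8k}\ \le\ \Delta(\epsilon;d,N)\ \le\ C\,G(\epsilon,k)\log k.$$

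**Comparison with Pydi and Jog [17]:** Fix any matching of the data points, and couple each matched pair of Gaussians optimally. The resulting lower bound on the risk is at most $R_0^*$ at budget zero, and it grows by at most $\epsilon/\sqrt{2\pi}$. For the datasets in Theorem 2, every such bound is $o(1)$, although the true risk tends to $1/2$. A different kind of coupling is needed.

Ignoring logarithms, our strategy has three steps.

1. Split the label into $n\approx S^2$ shares. Arrange that, when a random half of the shares is known, there are often $S$ shares each of which decides whether the label can be recovered.
2. Encode each share in a block of dimension $\ell\approx k/n$. Lengthening the noise in a block by $\ell^{-1/2}$ across a critical radius turns a readable share into a hidden one. Thus a mass $\beta\approx S/\sqrt\ell$ loses its label after travelling a distance $\ell^{-1/2}$.
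3. Cut this journey into $1/\beta$ short steps, and let different points take the different steps. This produces a gap $\beta\approx S^2/\sqrt k$ at budget $\beta/\sqrt\ell\approx S^3/k$.

Eliminating $S$ gives the exponent $2/3$. We begin with the last step.

### 4.1 A relay coupling

The univariate couplings of [17] displace some of the mass that the two classes have in common. The following lemma does this repeatedly.

**Lemma 3.** *For $b\in\{0,1\}$, let $\nu_b^0,\dots,\nu_b^J$ be finite measures, each obtained from the previous one by moving mass a distance at most $\epsilon$. Let $\kappa\ge1$, and put*
$$f=p_1-p_0,\qquad a=\nu_1^0-\nu_0^0,\qquad e_b=\Big\|\Big(\sum_{t<J}\nu_b^t-\kappa p_b\Big)_+\Big\|.$$
*Then*
$$4\kappa\,(R_\epsilon^*-R_0^*)\ \ge\ \|f\|-\|f-a\|-\|\nu_1^J-\nu_0^J\|-2e_0-2e_1.\tag{4}$$

*Proof.* Add the $J$ transport plans for class $b$ and divide by $\kappa$. The resulting plan moves $\xi_b=\kappa^{-1}\sum_{t<J}\nu_b^t$ to $\xi_b+(\nu_b^J-\nu_b^0)/\kappa$. Apply it only to the submeasure $\min(\xi_b,p_b)$, which omits mass $e_b/\kappa$, and leave the rest of $p_b$ in place. This turns $p_b$ into a law $p_b'$ with
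$$\|p_b'-p_b-(\nu_b^J-\nu_b^0)/\kappa\|\le2e_b/\kappa.$$
Therefore
$$\|p_1'-p_0'\|\le\|f-a/\kappa\|+\big(\|\nu_1^J-\nu_0^J\|+2e_0+2e_1\big)/\kappa.$$
By convexity, $\|f-a/\kappa\|\le(1-1/\kappa)\|f\|+\|f-a\|/\kappa$. Finally, (1) and (2) give $4(R_\epsilon^*-R_0^*)\ge\|f\|-\|p_1'-p_0'\|$. ∎

### 4.2 The datasets

**Sharing the label:** A *threshold formula* is a rooted tree whose leaves are the inputs $1,\dots,n$. Given $I\subseteq\{1,\dots,n\}$, a leaf is on if it belongs to $I$. An internal node with threshold $t$ is on if at least $t$ of its children are on. The set $I$ is *accepted* if the root is on, and *rejected* otherwise. An input $i$ is *pivotal* for $I$ if $I\cup\{i\}$ is accepted and $I\setminus\{i\}$ is rejected.

**Lemma 4** (Proof in Appendix B.1). *For every integer $S\ge1$ there is a threshold formula with at most $CS^2\log^3(2S)$ inputs such that a uniformly random set $I$*

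- *is accepted with probability $1/2$;*
- *is accepted and has at least $S$ pivotal inputs with probability at least $1/32$;*
- *is rejected and has at least $S$ pivotal inputs with probability at least $1/32$.*

**Lemma 5** ([2, 19]; proof recalled in Appendix B.2). *Fix a threshold formula with $n$ inputs and a prime $q>n$. A label $b\in\{0,1\}$ can be encoded as a random vector $s\in\mathbb F_q^n$ of shares, uniform on one of two cosets of a fixed subspace, so that the following hold.*

1. *If $I$ is accepted, then $s_I=(s_i)_{i\in I}$ determines $b$.*
2. *If $I$ is rejected, then the law of $s_I$ does not depend on $b$.*
3. *If $I$ is rejected and $i$ is pivotal for $I$, then $s_i=\psi_{I,i}(s_I,b)$ for a function satisfying $\psi_{I,i}(s_I,0)\ne\psi_{I,i}(s_I,1)$.*

**Parameters:** For the rest of this section, constants may depend on $\alpha$, and $k$ is large. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform in $S$ and $\epsilon$. Put $L=\log k$.

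Fix an integer $1\le S\le k^{1/4}/L^3$, a threshold formula with $n\le CS^2L^{7/2}$ inputs, and a prime $q\in(n,2n]$. Let $\ell=\lfloor k/(S^2L^6)\rfloor$. Then
$$\ell\ge\lfloor\sqrt k\rfloor,\qquad n\ell\le CkL^{-5/2},\qquad nq\le k,\qquad \frac S{\sqrt\ell}\asymp\frac{S^2L^3}{\sqrt k}\le L^{-3}.\tag{5}$$
We work in $(\mathbb R^\ell)^n$ and write $Z=(Z_1,\dots,Z_n)$. The other $d-n\ell$ coordinates carry only noise and play no role.

Let $r$ be the median of $|Z_1|$. By Stirling's formula, the density of $|Z_1|-\sqrt\ell$ converges locally uniformly to $\pi^{-1/2}e^{-t^2}$. Hence $r=\sqrt\ell+o(1)$, and
$$\text{the density of }|Z_1|\text{ lies in }[\tfrac12,1]\text{ on }[r-\tfrac1{10},r+\tfrac1{10}].\tag{6}$$
Gaussian concentration also gives $\mathbb P(|Z_1|>2r)\le e^{-\ell/4}$. Put
$$K=k^{\alpha+2},\qquad\eta=k/K,\qquad M=\lceil K^\ell\rceil,\qquad\theta=K^{4/\ell}=1+O(L/\ell).$$
Let $\Omega\subset\mathbb R^\ell$ be the centred ball of radius $r(MK)^{1/\ell}$, which is at least $rK$. Define
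$$v(t)=\frac{M\operatorname{vol}B_t}{\operatorname{vol}\Omega}=\frac{(t/r)^\ell}K,\qquad\text{so that}\qquad v(r)=K^{-1},\quad v(\theta r)=K^3.$$

**Encoding the shares:** For each block $i\le n$ and each $s\in\mathbb F_q$, draw a *list* $(i,s)$ of $M$ codewords $x_{i,s,1},\dots,x_{i,s,M}$. All codewords are independent and uniform on $\Omega$. Together they form the *codebook*.

To sample from $\mu_b$, draw shares $(s_1,\dots,s_n)$ of $b$ and independent uniform indices $j_1,\dots,j_n\le M$, and set
$$X=(x_{1,s_1,j_1},\dots,x_{n,s_n,j_n}).$$
Almost surely the two classes are uniform on sets of equal size. There are at most $(qM)^n\le e^{Cn\ell L}\le e^k\le N$ points in total, by (5).

The symbols $\mathbb P$ and $\mathbb E$ now include the randomness of the codebook. We call the $n$ codewords in $X$ *true* and the others *decoys*. Given the label, shares, indices, true codewords and noise, the decoys are still independent and uniform. Under this conditioning, the expected number of decoys from one list within distance $t$ of a given point is at most $v(t)$.

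**Reading and hiding:** Define
$$I=\{i:|Z_i|\le r\},\qquad I^+=\{i:|Z_i|\le\theta r\}.$$
The set $I$ is uniformly random. Let $\gamma$ be the total variation distance between the laws of $Z$ and $Z/\theta$. Pinsker's inequality and the Gaussian entropy bound (13) in Appendix A.1 give
$$\gamma\le(\theta^2-1)\sqrt{n\ell/8}\le CL^{11/4}S/\sqrt\ell=o(1).\tag{7}$$
The set $I^+$ contains $I$, and it is the same function of $Z/\theta$ as $I$ is of $Z$. Therefore
$$\mathbb P(I\text{ is rejected and }I^+\text{ is accepted})\le\gamma.\tag{8}$$

We say that block $i$ of an observation $y$ *is read as $s$* if exactly one codeword of that block lies within distance $r$ of $y_i$, and this codeword is in list $(i,s)$. Let $\mathcal F$ be the event that, for some $i$, a decoy of block $i$ lies within distance $r$ of $Y_i$. Under either label,
$$\mathbb P(\mathcal F)\le nq\,v(r)\le\eta.\tag{9}$$
Outside $\mathcal F$, the blocks that are read are exactly those in $I$, and they are read correctly.

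Call a probability density $h$ on $\mathbb R^\ell$ *diffuse* if $h\le k/\operatorname{vol}B_{\theta r}$ and $h$ has mass at most $1/K$ outside $B_{2r}$. For example, let $g^+$ be the density of $Z_1$ conditioned on $|Z_1|>\theta r$. It is diffuse, because this event has probability at least $1/3$ and $\varphi(z)\le1/\operatorname{vol}B_{|z|}$.

**Lemma 6.** *Let $W_1,\dots,W_n$ be independent random vectors, independent also of the label, the codebook and $X$. Suppose that $W_i$ has a diffuse density for every $i$ outside some fixed rejected set. Then the total variation distance between the two class-conditional laws of $X+W$ has expectation at most $8\eta$ over the codebook.*

*Proof.* For a density $h$, write
$$h_{i,s}(y)=\frac1M\sum_{j\le M}h(y-x_{i,s,j}).$$
Let $\Omega^-$ be the ball obtained by reducing the radius of $\Omega$ by $2r$. If $h$ is diffuse and $y\in\Omega^-$, then
$$1-\frac1K\le\mathbb E[h_{i,s}(y)\operatorname{vol}\Omega]\le1,\qquad \operatorname{Var}[h_{i,s}(y)\operatorname{vol}\Omega]\le\frac{\sup h\cdot\operatorname{vol}\Omega}{M}\le\frac k{v(\theta r)}\le\frac1{K^2}.\tag{10}$$
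The set $\Omega\setminus\Omega^-$ has relative volume at most $2\ell/K$. So the expected total variation distance between $h_{i,s}$ and the uniform law on $\Omega$ is
$$\mathbb E\int_\Omega\Big(\frac1{\operatorname{vol}\Omega}-h_{i,s}\Big)_+\le\frac{2+2\ell}K\le\frac{4\ell}K.$$

Given the codebook and the shares, the blocks of $X+W$ are independent. Replace each block outside the rejected set by an independent uniform point of $\Omega$. In expectation, this changes each class-conditional law by at most $4n\ell/K\le4\eta$. After the replacement the two laws are equal, by Lemma 5(2). ∎

### 4.3 Proof of Theorem 2

Take $\alpha=1$, $S=\lfloor k^{1/4}/L^3\rfloor$ and $m=128\lceil\sqrt L\rceil$. Join $m$ disjoint copies of the formula of Lemma 4 under a root with threshold $63m/128$. This formula has at most $CS^2L^{7/2}$ inputs, as required.

Each copy is on with probability $1/2$, independently of the others. Hence $I$ is accepted with probability $1-o(1)$. By (9) and Lemma 5(1), $\mathbb ER_0^*=o(1)$.

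To describe the attack, define $r'<r$ by $\mathbb P(r'<|Z_1|\le r)=1/(2S)$. By (6), $1/(2S)\le r-r'\le1/S$. Call block $i$ *fragile* if $\theta r'<|Z_i|\le\theta r$. From each copy that is on under $I^+$, select the first fragile input that is pivotal for that copy, if there is one. Let $T$ be the set of selected inputs.

We claim that $I^+\setminus T$ is rejected with probability $1-o(1)$. At the cost of an error $\gamma=o(1)$, we may compute as though $Z/\theta$ were standard Gaussian. Then $I^+$ is uniform, and its members are fragile independently with probability $1/S$. Each copy is switched off by the removal of $T$ with probability at least $(1-e^{-1})/32>1/64$. The copies thus remain on independently, each with probability at most $62/128$. The law of large numbers proves the claim.

The adversary multiplies $Z_i$ by $r/r'$ for every $i\in T$. Each of these blocks moves by at most $\theta r(r/r'-1)\le2/S$. The whole observation therefore moves by at most $2\sqrt m/S\le k^{-1/4}L^4$. Let $p_0',p_1'$ be the resulting laws.

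Condition on $I^+$ and on the set of fragile blocks. This fixes $T$ and leaves the noise blocks independent. Outside $I^+$ the noise has the diffuse density $g^+$. By (6), a block is fragile with probability at least $1/(4S)$, so the noise in a fragile block has density at most $4S/\operatorname{vol}B_{\theta r'}$. After dilation, it has density at most $4S/\operatorname{vol}B_{\theta r}$ and is supported in $B_{2r}$, so it too is diffuse.

Lemma 6 therefore applies whenever $I^+\setminus T$ is rejected, and $\mathbb E D_{TV}(p_0',p_1')=o(1)$. Some codebook has $R_0^*+D_{TV}(p_0',p_1')=o(1)$. Now apply (1) and (2). ∎

### 4.4 Proof of Theorem 3

Since $R_\epsilon^*$ is nondecreasing in $\epsilon$, we may assume that $k^{-\alpha}\le\epsilon\le k^{-1/4}$. Take
$$S=\lceil(\epsilon k)^{1/3}/L^4\rceil\le k^{1/4}/L^3,$$
and use one copy of the formula of Lemma 4. Call a set *critical* if it is rejected and has at least $S$ pivotal inputs. For each critical set $I$, fix a set $P(I)$ of exactly $S$ pivotal inputs. These lie outside $I$.

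Put $u=1/(SL^3)$, define $\rho$ by $v(\rho)=u$, and consider the shell
$$\Sigma=\{z:\rho e^{-1/\ell}<|z|\le\rho\}\subset\{z:r<|z|\le\theta r\}.$$
The inclusion holds because $e/K<u<K^3$. By (6),
$$\lambda:=\mathbb P(Z_1\in\Sigma\mid|Z_1|>r)\asymp\ell^{-1/2}.$$
Let $\mathcal E$ be the event that $I$ is critical and exactly one block $i^*\in P(I)$ has its noise in $\Sigma$. Since $S\lambda=o(1)$,
$$\beta:=\mathbb P(\mathcal E)=\mathbb P(I\text{ is critical})\,S\lambda(1-\lambda)^{S-1}\asymp S\lambda\asymp S/\sqrt\ell.$$
In particular, $\eta=o(\beta)$, and (7) gives $\gamma\le CL^{11/4}\beta$.

Let $J=\lceil\rho(\theta-1)/\epsilon\rceil$ and $\theta_t=1+(\theta-1)t/J$ for $0\le t\le J$. Note that
$$J\le1+\frac{CL}{\epsilon\sqrt\ell}\le2k^\alpha.\tag{11}$$
On $\mathcal E$, obtain $Y^t$ from $Y$ by multiplying the noise in block $i^*$ by $\theta_t$. Then $|Y^{t+1}-Y^t|\le\epsilon$. We shall apply Lemma 3 to the measures
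$$\nu_b^t(\cdot)=\mathbb P(\mathcal E,\ Y^t\in\cdot\mid b,\text{ codebook}),$$
each of which has mass $\beta$.

Let $h^t$ be the density of $\theta_tZ_1$ given $Z_1\in\Sigma$. On $\Sigma$, the density $\varphi$ varies by a factor of at most $e^{\rho^2/\ell}\le e^2$. Also $\operatorname{vol}\Sigma=(1-e^{-1})\operatorname{vol}B_\rho$. Hence
$$h^t\le12\cdot\mathbf 1_{B_{\theta_t\rho}}/\operatorname{vol}B_{\theta_t\rho}.\tag{12}$$
We estimate the terms of (4) in turn.

**Step 1: The initial mass helps the Bayes classifier.** We show that
$$\mathbb E\big[\|f\|-\|f-a\|\big]\ge(2-o(1))\beta.$$

For an observation $y$, let $\hat I$ be the set of blocks that are read and $\hat s$ the values read. For $b\in\{0,1\}$, let $O_b$ be the set of $y$ such that $\hat I$ is critical and, for some $i\in P(\hat I)$, the list $(i,\psi_{\hat I,i}(\hat s,b))$ contains a codeword $x$ with $y_i-x\in\Sigma$. Put $O=O_0\cup O_1$. Using $|f|-|f-a|\ge|a|-2|f-a|$ on $O$ and $|f|-|f-a|\ge-|a|$ elsewhere, we get
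$$\|f\|-\|f-a\|\ge\|a\|-2|a|(O^c)-2|f-a|(O).$$

Suppose that the label is $b$ and that $\mathcal E\setminus\mathcal F$ occurs. Then $Y\in O_b$, by Lemma 5(3). For $Y$ to lie in $O_{1-b}$ as well, one of $S$ specified lists must contain a decoy within distance $\rho$ of the corresponding block of $Y$. Given $\mathcal E$, such a decoy exists with probability at most $Su=L^{-3}$. Since $a$ has total mass zero, (9) gives
$$\mathbb E\|a\|\ge2\,\mathbb E\,a(O_1)\ge2(\beta-\beta L^{-3}-2\eta),\qquad\mathbb E|a|(O^c)\le2\eta.$$

The measure $f-a$ is the difference of the two class laws restricted to $\mathcal E^c$. Split $\mathcal E^c$ into the events $\{I^+\text{ is rejected}\}$ and $\mathcal R=\{I^+\text{ is accepted}\}\setminus\mathcal E$. The first contributes expected norm at most $16\eta$, by Lemma 6 applied conditionally on $I^+$.

For the second, suppose that $\mathcal R\setminus\mathcal F$ occurs and that $Y\in O$. Then $I$ is critical, and one of two things happens:

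- At least two blocks in $P(I)$ have noise in $\Sigma$. This has probability at most $(S\lambda)^2$.
- No block in $P(I)$ has noise in $\Sigma$, and one of $2S$ specified lists contains a decoy within distance $\rho$ of the corresponding block of $Y$. Here $I$ is rejected and $I^+$ is accepted, so by (8) this has probability at most $2Su\gamma$.

These bounds hold under each label. Consequently,
$$\mathbb E|f-a|(O)\le16\eta+2\big(\eta+(S\lambda)^2+2\gamma L^{-3}\big)=o(\beta),$$
which completes the step.

**Step 2: The final mass carries almost no information.** We show that $\mathbb E\|\nu_1^J-\nu_0^J\|=o(\beta)$.

Condition on $I$, on $I^+$, and on the set of blocks with noise in $\Sigma$. This determines whether $\mathcal E$ occurs, and it leaves the noise blocks independent. By (12), the density $h^J$ is diffuse. Thus Lemma 6 applies to $Y^J$ whenever $I^+\setminus\{i^*\}$ is rejected.

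Given a critical $I$ and $i\in P(I)$, the event $Z_i\in\Sigma$ has probability $\lambda$ and is independent of $I^+\setminus\{i\}$. Summing over $i$ and using (8),
$$\mathbb P(\mathcal E,\ I^+\setminus\{i^*\}\text{ is accepted})\le S\lambda\gamma.$$
Hence $\mathbb E\|\nu_1^J-\nu_0^J\|\le16\eta\beta+2S\lambda\gamma=o(\beta)$.

**Step 3: There is enough mass along the way.** We show that, for $\kappa_0=C_1\beta L^4$ with a suitable constant $C_1$,
$$\mathbb E\|(\nu_b^t-\kappa_0p_b)_+\|\le C\eta\beta\qquad\text{for all }b\text{ and }t.$$

Let $g=2\varphi\mathbf 1_{\{|z|>r\}}$, and use the notation $h_{i,s}$ from the proof of Lemma 6. Condition on the codebook, the shares and a critical set $I$. The law of $Y$ is then a product, in which block $i\in P(I)$ has density $g_{i,s_i}$.

The corresponding part of $\nu_b^t$ is a sum of products, one for each choice of $i^*$. In such a product, block $i^*$ has density $\lambda h^t_{i^*,s_{i^*}}$, and every other factor is at most the corresponding factor for $Y$. The ratio of the two conditional densities is therefore at most
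$$\Gamma(y)=\lambda\sum_{i\in P(I)}\frac{h^t_{i,s_i}(y_i)}{g_{i,s_i}(y_i)},$$
where $\Gamma=\infty$ if a denominator vanishes. Averaging over $I$ and the shares shows that the part of $\nu_b^t$ arising from $\{\Gamma(Y^t)\le\kappa_0\}$ is at most $\kappa_0p_b$. So it suffices to prove that
$$\mathbb P(\Gamma(Y^t)>\kappa_0\mid\mathcal E,b)\le C\eta.$$
The probabilities in the rest of this step are conditional on $\mathcal E$, $b$, $I$ and $i^*$.

*The denominators.* Fix $i\in P(I)$. The true codeword is within $4r$ of the boundary of $\Omega$ with probability at most $4\ell/K$. The noise in $Y_i^t$ is longer than $2r$ with probability at most $1/K$. Outside these two events, $Y_i^t\in\Omega^-$.

Now fix everything except the decoys, with $Y_i^t\in\Omega^-$. As in (10), the contribution of the $M-1$ decoys to $g^+_{i,s_i}(Y_i^t)\operatorname{vol}\Omega$ has mean at least $7/8$ and variance at most $K^{-2}$. By Chebyshev's inequality, it is at least $3/4$ except with probability $64K^{-2}$. Since $g\ge\frac23g^+$, a union bound shows that
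$$g_{i,s_i}(Y_i^t)\operatorname{vol}\Omega\ge\tfrac12\qquad\text{for all }i\in P(I),$$
except with probability $CS\ell/K\le C\eta$.

*The numerators.* Put $u_t=v(\theta_t\rho)\ge u$. Let $V$ be the total number, over $i\in P(I)$, of codewords in list $(i,s_i)$ within distance $\theta_t\rho$ of $Y_i^t$. By (12),
$$\sum_{i\in P(I)}h^t_{i,s_i}(Y_i^t)\operatorname{vol}\Omega\le12V/u_t.$$
The count $V$ has three parts:

- The true codeword of block $i^*$ contributes $1$.
- The true codeword of another block contributes only if $r<|Z_i|\le\theta^2r$. These events are independent, and by (5) and (6) their probabilities sum to at most $CSL/\sqrt\ell\le1$.
- Given everything else, the decoys contribute a sum of independent indicators with mean at most $Su_t$.

Any sum $V'$ of independent indicators satisfies $\mathbb Ee^{V'}\le e^{2\mathbb EV'}$, and so $\mathbb P(V'>2\mathbb EV'+\log K)\le1/K$. Hence $V\le3+2Su_t+2\log K$, except with probability $2/K$.

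Combining the two estimates, except with probability $C\eta$ we have
$$\Gamma(Y^t)\le24\lambda V/u_t\le C\lambda(S+L/u)\le C_1\beta L^4,$$
as required.

**Conclusion.** Put $\kappa=\max\{1,J\kappa_0\}$. By Step 3 and (11), $\mathbb Ee_b\le CJ\eta\beta=o(\beta)$. The right side of (4) therefore has expectation at least $(2-o(1))\beta$. By (5) and (11), some codebook satisfies
$$R_\epsilon^*-R_0^*\ge\frac\beta{4\kappa}\ge c\min\Big\{\beta,\frac1{JL^4}\Big\}\ge c\min\Big\{\frac{S^2L^3}{\sqrt k},\ \frac1{L^4},\ \frac{\epsilon\sqrt k}{SL^8}\Big\}.$$
By the choice of $S$, the first term is at least $\epsilon^{2/3}k^{1/6}/L^5$. If $S=1$, the last term is $\epsilon\sqrt k/L^8$. If $S>1$, then $S\le2(\epsilon k)^{1/3}/L^4$, and the last term is at least $\epsilon^{2/3}k^{1/6}/(2L^4)$. In every case the minimum is at least $G(\epsilon,k)/L^8$. ∎

## 5 Adversarial risk for $\ell_\infty$ perturbations

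The experiments in [17] use both the Euclidean and the $\ell_\infty$ norm. Because the noise is rotation invariant, our results carry over to the second norm.

**Corollary 2.** *For an $\ell_\infty$ adversary with budget $\epsilon/\sqrt d$, the bounds of Theorem 1 hold as written. For an $\ell_\infty$ adversary with budget $3\epsilon\sqrt{(\log d)/d}$, the conclusions of Theorems 2 and 3 hold as written.*

*Proof.* The first statement holds because the $\ell_\infty$ ball of radius $\epsilon/\sqrt d$ lies in $B_\epsilon$.

For the second, let $d'$ be the largest power of two not exceeding $d$. By (5), $n\ell\le d'$. Embed $(\mathbb R^\ell)^n$ isometrically in $\mathbb R^{d'}\subseteq\mathbb R^d$, using $n\ell$ columns of a Hadamard matrix with entries $\pm1/\sqrt{d'}$.

Every displacement in Sections 4.3 and 4.4 has blocks $t_iZ_i/|Z_i|$, where the numbers $t_i$ depend only on the norms $|Z_1|,\dots,|Z_n|$ and satisfy $\sum t_i^2\le\epsilon^2$. Given these norms, the directions $Z_i/|Z_i|$ are independent and uniform. A uniform unit vector $U\in\mathbb R^\ell$ satisfies $\mathbb Ee^{\langle w,U\rangle}\le e^{|w|^2/(2\ell)}$. Each coordinate of the embedded displacement is therefore sub-Gaussian with variance proxy $\epsilon^2/d'\le2\epsilon^2/d$. So its $\ell_\infty$ norm exceeds $3\epsilon\sqrt{(\log d)/d}$ with conditional probability at most $2d^{-5/4}=o(1)$.

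In Section 4.3, omit the attack on this exceptional event. This changes the attacked laws by $o(1)$. In Section 4.4, all $J$ steps use the same displacement, so we may delete the exceptional event from $\mathcal E$. This removes mass $o(\beta)$ from each $\nu_b^t$ and does not increase $e_b$. The right side of (4) decreases by at most $o(\beta)$. ∎

For example, with no restriction on the number of points, the critical $\ell_\infty$ budget is $d^{-3/4}$ up to powers of $\log d$.

## 6 Discussion

Gaussian augmentation limits what an adversary can add to the Bayes risk, but the protection weakens as both the dimension and the size of the dataset grow. By (1), the results also describe how far $D_\epsilon$ can fall below total variation for Gaussian mixtures.

Our bounds determine the exponents of $\epsilon$ and $k$, but not the logarithmic factors. In particular, we do not know whether the collapse in Theorem 2 can occur for every budget with $\epsilon k^{1/4}\to\infty$. The construction loses a constant factor at each level of the majority formula, and it loses a logarithm in the gap between the radii $r$ and $\theta r$. We have also not determined the worst case for budgets smaller than every inverse power of $k$, or for norms such as $\ell_1$.

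Finally, our datasets are highly structured, and they say nothing about how close natural data come to the worst case. It would be useful to find a checkable property of a dataset that guarantees a gap of order $\epsilon/\sigma$, as for two single Gaussians.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

From the noisier observation $Y^\tau=X+\sqrt{1+\tau^2}\,Z$ and independent randomness, we construct a vector $\widetilde Y$ such that
$$\mathrm{KL}\big(\mathrm{Law}(b,Y)\,\|\,\mathrm{Law}(b,\widetilde Y)\big)\le k\tau^4/4.$$
This suffices. By Pinsker's inequality, the Bayes classifier for $Y$, applied to $\widetilde Y$, has error at most $R_0^*+\tau^2\sqrt{k/8}$. This error is also at least $\frac12[1-D_{TV}(p_0^\tau,p_1^\tau)]$.

If $k=d$, take $\widetilde Y=Y^\tau$. Condition on $(b,X)$ and use the following bound with $t=\tau^2$:
$$\mathrm{KL}\big(\mathcal N(0,\mathrm{Id})\,\|\,\mathcal N(0,(1+t)\mathrm{Id})\big)=\frac d2\Big(\log(1+t)-\frac t{1+t}\Big)\le\frac{dt^2}4.\tag{13}$$

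Suppose now that $k=\log N$. Let $W$ be a standard Brownian motion independent of $(b,X)$, and let $U_s=sX+W_s$ for $0\le s\le1$. Then $(b,U_1)$ has the law of $(b,Y)$. The posterior mean of $X$ given $U_s=y$ is
$$\hat x(s,y)=\frac{\int x\,e^{\langle x,y\rangle-s|x|^2/2}\,d\mu(x)}{\int e^{\langle x,y\rangle-s|x|^2/2}\,d\mu(x)}.$$
It is bounded and uniformly Lipschitz in $y$. The relation between mutual information and mean-square error [7] states that
$$\frac12\int_0^1\mathbb E|X-\hat x(s,U_s)|^2\,ds=I(X;U_1),\tag{14}$$
and this mutual information is at most $\log N$.

Put $u=(1+\tau^2)^{-1/2}$. Let $V_s$ be the sum of $suY^\tau$ and an independent standard Brownian bridge. Given $(b,X)$, the process $V$ is a Brownian motion with drift $uX$. Solve
$$\widetilde U_s=V_s+(1-u)\int_0^s\hat x(t,\widetilde U_t)\,dt,$$
and put $\widetilde Y=\widetilde U_1$.

Given $(b,X)$, the drifts of $U$ and $\widetilde U$ at time $s$ and position $y$ differ by $(1-u)(X-\hat x(s,y))$. By Girsanov's theorem and (14),
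$$\mathrm{KL}\big(\mathrm{Law}(b,X,U)\,\|\,\mathrm{Law}(b,X,\widetilde U)\big)=(1-u)^2I(X;U_1)\le\frac{\tau^4}4\log N.$$
Passing to the label and the endpoint does not increase relative entropy. ∎

### A.2 Proof of Lemma 2

Let $p=(p_0+p_1)/2$ and $m=(p_1-p_0)/(2p)$, so that $|m|\le1$. For every real $t$,
$$\frac1\epsilon\int_0^\epsilon\log\frac1{|t-a|}\,da\le\log\frac{2e}\epsilon.$$
We can therefore fix $a\in[0,\epsilon]$ such that
$$\mathbb E\log\frac1{|m(Y)-a|}\le\log\frac{2e}\epsilon.\tag{15}$$
Put $A=\{m\ge a\}$. The first assertion of the lemma holds because $\int_{\{0<m<a\}}2mp\le2\epsilon$.

For a given centre $X$, define
$$H(z)=\int e^{\langle x-X,z\rangle-|x-X|^2/2}\,d\mu(x)=\frac{p(X+z)}{\varphi(z)},\qquad\Lambda(u)=\mathbb E\log H(uZ).$$
The expectation includes $X$, and it is finite because $\mu$ has bounded support. We first show that
$$\Lambda(u)-\Lambda(1)\le5k(u-1)\qquad\text{for }1\le u\le2.\tag{16}$$

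Suppose that $k=d$, and write $\mathsf h$ for differential entropy. Relative entropy is nonnegative, and independent noise increases entropy. Hence
$$\mathbb E\log p(X+uZ)\le-\mathsf h(X+uZ)\le-\mathsf h(X+Z)=\mathbb E\log p(X+Z).$$
Thus $\Lambda(u)-\Lambda(1)\le(u^2-1)d/2$, which implies (16).

Suppose that $k=\log N$. Since $H\ge\mu(\{X\})$, we have $\Lambda(1)\ge-\log N$. Summing over the support of $\mu$, we also have
$$H(2Z)\le\Big(\sum_xe^{\langle x-X,Z\rangle/2-|x-X|^2/8}\Big)^4.$$
Each summand has mean $1$, so $\Lambda(2)\le4\log N$ by Jensen's inequality. The function $\Lambda$ is convex, and (16) follows.

Now define $F(z)$ by the same integral as $H(z)$, with $\mu$ replaced by the signed measure $(\mu_1-\mu_0)/2-a\mu$. It extends to an entire function on $\mathbb C^d$. For real $z$ and $z'$,
$$F(z)=(m(X+z)-a)H(z),\qquad|F(z+\mathrm iz')|\le2H(z).$$
Put $Z_\omega=Z\cos\omega+Z'\sin\omega$. The function $\omega\mapsto F(Z_\omega)$ is entire, $2\pi$-periodic and real on the real axis. By (15), it is almost surely not identically zero. Let $n_0$ be its number of zeros in $[0,2\pi)$, counted with multiplicity.

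Apply Jensen's formula on annuli in the variable $e^{\mathrm i\omega}$. It shows that
$$\mathcal J(s)=\frac1{2\pi}\int_0^{2\pi}\log|F(Z_{\omega+\mathrm is})|\,d\omega$$
is convex in $s$ and that its slope jumps by $n_0$ at $s=0$. Since $\mathcal J$ is even, $\mathcal J(s)-\mathcal J(0)\ge sn_0/2$ for $s>0$.

For real $\omega$, the pair $(X,Z_\omega)$ has the law of $(X,Z)$, and the real part of $Z_{\omega+\mathrm is}$ is $Z_\omega\cosh s$. Taking expectations and using (15), we obtain
$$\frac s2\,\mathbb En_0\le\Lambda(\cosh s)-\Lambda(1)+\log\frac{4e}\epsilon.$$
Choose $s=k^{-1/2}\le1$. Then $\cosh s-1\le1/k$, and (16) gives
$$\mathbb En_0\le2\sqrt k\,\big(5+\log(4e/\epsilon)\big).$$
If $\mathbf 1_A(Y_0)\ne\mathbf 1_A(Y_\epsilon)$, then $F(Z_\omega)$ vanishes for some $\omega\in[0,\epsilon]$. The process is stationary in $\omega$, so this has probability at most $\epsilon\,\mathbb En_0/(2\pi)$. ∎

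## B Proofs for Section 4

### B.1 Proof of Lemma 4

Put $j_0=32S$ and $j_{i+1}=\lfloor2\sqrt{j_i}\rfloor$, and let $h$ be the first index with $j_h\le8$. The leaves form level $0$ and the root forms level $h$. Each node at level $i+1$ has $2j_i-1$ children and threshold $j_i$.

We have $j_i/4\le(j_0/4)^{2^{-i}}$. Since $j_{h-1}>8$, this gives $2^h\le2\log_2j_0$. The number of inputs is therefore at most
$$8^h\prod_{i<h}(j_i/4)\le8(\log_2j_0)^3(j_0/4)^2\le CS^2\log^3(2S).$$

Every gate is a majority of an odd number of children. Complementing $I$ thus reverses the state of every node and preserves the set of pivotal inputs. So each node is on with probability $1/2$, and the last two events in the lemma have equal probabilities.

Mark each member of $I$ independently with probability $1/j_0$. Call a node *weak* if it is on and can be switched off by deleting one marked input. We claim that a node at level $i$ is weak with probability at least $1/(2j_i)$. This holds at level $0$.

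For the inductive step, a node at level $i+1$ has exactly $j_i$ children on with probability
$$\binom{2j_i}{j_i}4^{-j_i}\ge\frac1{2\sqrt{j_i}}.$$
Given which children are on, these children are weak independently, each with probability at least $1/j_i$. If exactly $j_i$ are on and one of them is weak, then the node is weak. So the node is weak with probability at least
$$\frac{1-e^{-1}}{2\sqrt{j_i}}\ge\frac3{10\sqrt{j_i}}\ge\frac1{2j_{i+1}}.$$
The last inequality holds because $j_{i+1}\ge\frac53\sqrt{j_i}$ when $j_i\ge9$.

The root is thus weak with probability at least $1/16$. Given an accepted set with fewer than $S$ pivotal inputs, the root is weak with probability at most $S/j_0=1/32$. Hence $I$ is accepted and has at least $S$ pivotal inputs with probability at least $1/32$. ∎

### B.2 Proof of Lemma 5

Give the root the value $b\in\mathbb F_q$. A node with threshold $t$ and value $z$ draws a uniformly random polynomial of degree less than $t$ with constant term $z$. It passes the value of this polynomial at $j$ to its $j$th child. The shares are the values at the leaves. They depend linearly on $b$ and on the random coefficients, so their law given $b$ is uniform on a coset of a fixed subspace.

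If $I$ is accepted, repeated Lagrange interpolation gives $b=\sum_{i\in I}c_is_i$, with coefficients that depend only on $I$. This proves (1).

For (2), we show by induction that, below any node that is off, the law of the shares in $I$ does not depend on the value of the node. This is trivial for a leaf. An internal node that is off has fewer than $t$ children on, and their values are jointly uniform whatever its own value is. Given the values of all its children, the subtrees are independent. By induction, the subtrees that are off contribute laws that do not depend on these values. This proves (2).

For (3), apply the linear formula above to $I\cup\{i\}$. The coefficient $c_i$ is nonzero, since otherwise $s_I$ would determine $b$, contrary to (2). We may therefore take
$$\psi_{I,i}(s_I,b)=c_i^{-1}\Big(b-\sum_{j\in I}c_js_j\Big).\qquad∎$$
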